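# The Sample Complexity of Detecting Sample Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample amplifier receives $n$ independent samples from an unknown distribution and returns $n+r$ points that should pass for independent samples. The known limits on amplification are enforced by a verifier who knows the distribution. Axelrod, Garg, Sharan and Valiant asked how much the amplifier gains if the verifier has only $m$ reference samples.

We answer this question for Gaussians with known covariance, Gaussians with unknown covariance, and discrete distributions. Suppose the family has $D$ parameters and the distribution is drawn from a worst-case prior that both parties know. Then the number of samples needed for amplification is $\Theta(\min\{r\sqrt D,\,mD\})$. Below $m\asymp n/D$ the amplifier can produce unlimited data, and above it the amplifier gains at most a constant factor. In particular, when $n$ is too small for learning, one reference sample is as good as full knowledge.

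The proof builds on the hidden-subspace prior that Haghifam, Smith and Ullman used against membership-inference attacks. We also study verifiers that must accept real data from every distribution in the family. Against these, unlimited amplification takes $\Theta(m\sqrt d)$ samples for a Gaussian mean in $d$ dimensions, and $\Theta(m^2\log(k/m^2))$ samples on a domain of size $k\gg m^2$.

## 1 Introduction

A generative model is given a dataset and asked for more data. Ideally, its output would be as good as a larger sample from the population. One might expect that this requires learning the population. Axelrod, Garg, Sharan and Valiant [AGSV20] formalized the task as *sample amplification* and showed that it can be much easier.

**Sample amplification.** An amplifier turns $n$ samples into $n+r$ points, and a verifier tries to tell these from $n+r$ real samples. The largest possible $r$ is of order $n/\sqrt k$ for distributions on $k$ symbols, and $n/\sqrt d$ for Gaussians with known covariance [AGSV20]. For Gaussians with unknown covariance it is of order $n/d$ [AGHSV24].

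**Known lower bounds give the distribution to the verifier.** These works measure the total variation distance between the amplifier's output and real samples, so the verifier may use an exact description of the population. Someone who evaluates synthetic data usually has only a holdout set. Among their open directions, [AGSV20] ask how much more an amplifier can do when the verifier receives independent draws in place of the distribution. We are not aware of earlier bounds for this model.

**Reference samples and hidden subspaces.** Haghifam, Smith and Ullman [HSU25] studied the corresponding question for privacy attacks. They hide a random high-variance subspace whose dimension slightly exceeds the attacker's number of samples. The samples expose their own span, and the rest of the subspace stays uniformly random. As a result, the attacker can need far more samples than the training set contains.

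We point this construction at the amplifier, and obtain the opposite conclusion for verifiers.

> **Main Conceptual Result:** Throughout the regime where the amplifier has too few samples to learn the distribution, a verifier with one reference sample imposes the same limit on amplification, up to constants, as a verifier who knows the distribution.

### 1.1 Problem Setup

**Families.** We consider three families. The number of parameters of each is of order $D$.

| Family | Definition | $D$ |
|---|---|---|
| $\mathcal P^{\rm cov}_d$ | $\{\mathcal N(0,\Sigma):\Sigma\succeq0\}$ on $\mathbb R^d$ | $d^2$ |
| $\mathcal P^{\rm mean}_d$ | $\{\mathcal N(\mu,I_d):\mu\in\mathbb R^d\}$ | $d$ |
| $\mathcal P^{\rm disc}_k$ | all distributions on $[k]$, with $k\ge2$ | $k$ |

**Sample-based verification.** Fix $n,r,m\ge1$ and let $N=n+r$. An amplifier $A$ is a randomized map from $n$ points to $N$ points. The error against an informed verifier is
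$$\varepsilon_\infty(\mathcal P,n,r)=\inf_A\sup_{P\in\mathcal P}\mathrm{TV}\big(A(P^{\otimes n}),P^{\otimes N}\big).$$

A verifier chosen after $P$ could have $P$ built into it. To withhold $P$, we draw it from a prior $\pi$ that both parties know, as in the Bayesian and balanced models of adaptive data analysis [Eld16, NST23]. The verifier sees reference samples $Y\sim P^{\otimes m}$ and a submission $Z$, produced in one of two ways:

1. (REAL) $Z\sim P^{\otimes N}$.
2. (FAKE) $Z=A(X)$, where $X\sim P^{\otimes n}$.

All samples are independent given $P$. We take the worst case over priors on $\mathcal P$:
$$\varepsilon_m(\mathcal P,n,r)=\sup_\pi\inf_A\mathrm{TV}\big((Z,Y)_{\rm REAL},(Z,Y)_{\rm FAKE}\big).$$
The only information the verifier has and the amplifier lacks is $Y$. By convexity, $\varepsilon_m\le\varepsilon_\infty$. Also, $\varepsilon_m$ is nondecreasing in $m$, $r$ and $\mathcal P$.

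> How large must $n$ be, as a function of $r$, $m$ and $D$, for $\varepsilon_m$ to be small?

### 1.2 Our Results

**Theorem 1.1 (Main result).** *There are universal constants $c,C>0$ such that the following holds for each of the three families and all $n,r,m\ge1$. Let*
$$n^\star=\min\{r\sqrt D,\ mD\}.$$
*If $n\ge Cn^\star$, then $\varepsilon_m\le0.1$. If $n\le cn^\star$, then $\varepsilon_m\ge0.9$.*

There are only two regimes. For $m\lesssim n/D$, amplification is unlimited. For $m\gtrsim n/D$, the limit is $r\asymp n/\sqrt D$, as it is against an informed verifier. Since $\varepsilon_m\le\varepsilon_\infty$, the theorem strengthens the lower bounds of [AGSV20, AGHSV24] for these families.

**Tightness of Theorem 1.1.** In two cases the amplifier does not even gain a constant factor.

- With unknown covariance and $n\le d-2$, we have $\varepsilon_1=\varepsilon_\infty=1$ (Theorem 3.1).
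- With known covariance, $d\to\infty$ and $m\gg n/d$, the errors $\varepsilon_m$ and $\varepsilon_\infty$ have the same limit at the threshold $r\asymp n/\sqrt d$ (Theorem 4.2).

**What does Theorem 1.1 rule out?** Each lower bound is witnessed by one verifier, fixed in advance. For every amplifier, including one designed against this verifier, there is a $P$ on which the verifier has advantage at least $0.9$. We do not claim that the verifier is computationally efficient.

#### 1.2.1 Verifiers with a Uniform Level

The verifiers of Theorem 1.1 may reject real data from distributions outside the support of their prior. One can also require a small false-alarm probability on every member of the family. This requirement changes the threshold for unlimited amplification.

**Theorem 1.2 (Informal version of Theorems 6.1–6.3).** *For verifiers with a uniform false-alarm guarantee:*

1. *For $\mathcal P^{\rm cov}_d$ with $n\le d/2-2$, one reference sample detects every amplifier, with no false alarms.*
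2. *For $\mathcal P^{\rm mean}_d$, unlimited amplification is possible if and only if $n\gtrsim m\sqrt d$.*
3. *For $\mathcal P^{\rm disc}_k$ with $1\ll m\ll\sqrt k$, unlimited amplification is possible if and only if $n\gtrsim m^2\log(k/m^2)$.*

In the last case the dependence on $k$ is logarithmic, whereas adding one point against an informed verifier takes about $\sqrt k$ samples. For this second model we do not determine the full tradeoff at finite $r$, or the unknown-covariance case with $n>d/2-2$.

### 1.3 Technical Overview

Consider the Gaussian mean family with $r\asymp n/\sqrt d$.

**Attempt 1: Learning the distribution.** The verifier could estimate $P$ from $Y$ and then run the informed test. Making $\hat P^{\otimes N}$ close to $P^{\otimes N}$ takes about $nd$ reference samples.

**Attempt 2: A two-sample test.** The verifier could compare the means of $Z$ and $Y$. This test needs about $n$ reference samples, which is still a factor $d$ more than Theorem 1.1 allows.

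**Our verifier reads the distribution from the submission.** Take the spiked prior of [HSU25] with exactly $n+1$ high-variance directions. Given the amplifier's samples, one direction remains uniformly random. A real submission contains $n+1$ samples, and so it reveals the entire subspace. Every submission is therefore a claim about the subspace, and one reference sample can check the claim. Random subspaces also appear in [AGHSV24], where the verifier is told the subspace.

For the other regimes we replace dimension by information. We draw $e^R$ random distributions, with $R$ between the information carried by $n$ samples and by $N$ samples. The random-coding bound [Sha57] shows that a real submission identifies the distribution. The converse of [VH94] shows that the amplifier cannot identify it.

In the Gaussian cases, the two amounts of information differ by about $rD/n$, and each fluctuates by about $\sqrt D$, as in finite-blocklength coding [PPV10]. This gives the term $r\sqrt D$. The verifier checks the claim with a correlation statistic of the kind used in tracing attacks [DSSUV15], which needs about $n/D$ samples. This gives the term $mD$.

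**A subspace that certifies itself.** A verifier with a uniform level cannot assume that a hidden subspace exists. We therefore choose the subspace at random among those on which a public bilinear form vanishes. The reference samples can then confirm that such a subspace is present without locating it.

## 2 Preliminaries

### 2.1 Notation

Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between statements. We write $\Pi_U$ for the orthogonal projection onto $U$, and $\Phi$ for the standard normal distribution function. The squared Hellinger distance $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$ satisfies $\mathrm{TV}(P^{\otimes m},Q^{\otimes m})\le\sqrt{mH^2(P,Q)}$.

### 2.2 Upper Bounds

**Fact 2.1** ([AGSV20, AGHSV24]). *For each of the three families, $\varepsilon_\infty\le Cr\sqrt D/n$. For $\mathcal P_d^{\rm mean}$, also $\varepsilon_\infty\le\mathrm{TV}(\mathcal N(0,I_d/n),\mathcal N(0,I_d/N))$.*

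For singular $\Sigma$, apply the covariance amplifier within the span of the data. This span equals the range of $\Sigma$ when $n\ge d$, and for smaller $n$ the bound is trivial.

**Proposition 2.2.** *For each of the three families and every $r$, $\varepsilon_m\le C\sqrt{mD/n}$.*

*Proof.* The amplifier draws $P'$ from the posterior given $X$. It outputs $X$ followed by $r$ samples from $P'$. Then $Z$ has the same marginal law under REAL and FAKE.

Let $\hat P$ be an estimate computed from $Z_1,\dots,Z_n$. In both experiments, replace $Y$ by $m$ samples from $\hat P$. Each joint law moves by at most $(m\,\mathbb EH^2(P,\hat P))^{1/2}$ in total variation, and the two new laws coincide.

For the empirical estimates, $H^2(P,\hat P)$ is at most a constant times $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F^2$ (on the range of $\Sigma$), $\|\hat\mu-\mu\|^2$, or $\chi^2(\hat P\|P)$, respectively. Each has expectation $O(D/n)$. ∎

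Fact 2.1 and Proposition 2.2 prove the first half of Theorem 1.1.

### 2.3 Preliminaries on Establishing Lower Bounds

Let $\{P_\theta\}\subseteq\mathcal P$ have densities $p_\theta$ with respect to a common measure, and let $\pi$ be a distribution on $\theta$. Define
$$q_t(x)=\int p_\theta^{\otimes t}(x)\,d\pi(\theta),\qquad \imath_t(\theta,x)=\log\frac{p_\theta^{\otimes t}(x)}{q_t(x)}.$$
Write $\mathsf I_t$ for the random variable $\imath_t(\theta,X)$, where $\theta\sim\pi$ and $X\sim P_\theta^{\otimes t}$.

**Definition 2.3 (Check).** A rule that passes or fails a claimed parameter $\theta'$ on the basis of $Y$ is a *$(\beta,\kappa)$-check* if there is a set $\mathcal G$ with $\pi(\mathcal G)\ge1-\beta$ such that, for every $\theta\in\mathcal G$ and $Y\sim P_\theta^{\otimes m}$:

1. The true claim $\theta$ passes with probability at least $1-\beta$.
2. The set of claims that pass with probability greater than $\beta$ has $\pi$-measure at most $\kappa$.

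**Lemma 2.4 (Threshold priors).** *If a $(\beta,\kappa)$-check exists, then for every $R\in\mathbb R$ and $\gamma>0$,*
$$\varepsilon_m\ge\Pr(\mathsf I_N>R+\gamma)-\Pr(\mathsf I_n>R-\gamma)-2e^{-\gamma}-4\beta-\kappa e^R .$$

The proof is in Appendix A.

**Corollary 2.5.** *Suppose that $\mathsf I_n$ and $\mathsf I_N$ have standard deviation at most $s$, and that $\Delta=\mathbb E\mathsf I_N-\mathbb E\mathsf I_n\ge\max\{24,40s\}$. If there is a $(0.01,\kappa)$-check with $\kappa\exp(\mathbb E\mathsf I_N)\le0.01$, then $\varepsilon_m\ge0.9$.*

*Proof.* Let $R$ be the midpoint of the two means, and let $\gamma=\Delta/4$. Chebyshev's inequality and Lemma 2.4 give $\varepsilon_m\ge0.99-0.01-2e^{-6}-0.04-0.01>0.9$. ∎

**Lemma 2.6.** *For each constant $D_0$, there is a $c>0$ for which the lower bound of Theorem 1.1 holds whenever $D\le D_0$.*

This is also proved in Appendix A.

**Standing reduction.** To finish the proof of Theorem 1.1, we may assume that $D$ exceeds a large constant. Each construction will use a subfamily with $\ell\asymp D$ parameters. When $n\le cn^\star$ and $c$ is small enough, monotonicity in $r$ lets us assume that
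$$r=\lceil2000\,n/\sqrt\ell\,\rceil\le n,\qquad\text{and $m\ell/n$ exceeds any prescribed constant.}\tag{1}$$

## 3 Sample-based Verification with Unknown Covariance

### 3.1 Fewer Samples than Dimensions

**Theorem 3.1.** *If $n\le d-2$, then $\varepsilon_1(\mathcal P_d^{\rm cov},n,1)=1$. This holds even if only positive definite covariances are allowed.*

*Proof.* **Construction.** Let $U$ be a uniformly random subspace of dimension $n+1$, and let $\Sigma=I_d+\sigma^2\Pi_U$. Divide all points by $\sigma$. A sample then has the form $X^0+G/\sigma$, where $X^0\sim\mathcal N(0,\Pi_U)$ and $G\sim\mathcal N(0,I_d)$ are independent. The verifier accepts if
$$\mathrm{dist}\big(Y,\mathrm{span}(Z_1,\dots,Z_{n+1})\big)\le\eta .$$
Under REAL, the noiseless parts of the $Z_i$ form a basis of $U$ almost surely. So for fixed $\eta>0$, the acceptance probability tends to $1$ as $\sigma\to\infty$.

**Reduction to one hidden direction.** Following [HSU25], we give the amplifier more information by revealing every $X_i^0$ and $G_i$. The span $V$ of the $X_i^0$ has dimension $n$. The conditional law of $U$ is invariant under the orthogonal maps that fix $V$ pointwise. Hence $U=V\oplus\mathrm{span}(u)$, with $u$ uniform on the unit sphere of $V^\perp$.

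Since $n+1<d$, we can choose, as a function of $Z$, a unit vector $v$ orthogonal to every $Z_i$. Given the revealed data, $v$ is independent of $u$. Given also $u$ and $v$, the variable $\langle v,Y\rangle$ is a centered Gaussian with variance at least
$$\|\Pi_Vv\|^2+\|\Pi_{V^\perp}v\|^2\xi^2\ge\xi^2,$$
where $\xi$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{d-n}$.

Acceptance implies $|\langle v,Y\rangle|\le\eta$. So every amplifier is accepted with probability at most $\mathbb E\min\{1,\eta/|\xi|\}$, for every $\sigma$. Let $\sigma\to\infty$ and then $\eta\to0$. ∎

### 3.2 More Samples than Dimensions

**Theorem 3.2.** *The lower bound of Theorem 1.1 holds for $\mathcal P_d^{\rm cov}$.*

**Construction.** By Theorem 3.1 we may assume $n\ge d-1$. Let $h=\lfloor d/2\rfloor$ and $\ell=h^2$. For $B\in\mathbb R^{h\times h}$, let $P_B$ be the law of
$$(u,v)=(u,\ Bu+g),\qquad u,g\sim\mathcal N(0,I_h)\text{ independent}.$$
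If $d$ is odd, append an independent standard normal coordinate. Under $\pi$, the entries of $B$ are independent $\mathcal N(0,1/n)$.

The next two lemmas are proved in Appendix B.

**Lemma 3.3.** *If $r\le n$, then $\mathsf I_n$ and $\mathsf I_N$ have variance at most $3\ell$. Moreover, $\mathbb E\mathsf I_N\le\ell$ and $\mathbb E\mathsf I_N-\mathbb E\mathsf I_n\ge\ell r/(12n)$.*

**Lemma 3.4 (Correlation check).** *Let $\rho>0$, $\eta\in(0,1/3)$, and $\mathcal S=\{\theta\in\mathbb R^\ell:|\|\theta\|^2-\rho^2|\le\eta\rho^2\}$. Fix $\theta\in\mathcal S$. Suppose that under $Y\sim P_\theta^{\otimes m}$, for every $\theta'$, a statistic $S(\theta',Y)$ has mean $\langle\theta',\theta\rangle$ and variance at most $19\|\theta'\|^2/m$.*

*Pass $\theta'$ if $\theta'\in\mathcal S$ and $S(\theta',Y)\ge(1-2\eta)\rho^2$. Let $\beta_0=38/(\eta^2\rho^2m)$. Then $\theta$ passes with probability at least $1-\beta_0$. The claims that pass with probability greater than $\beta_0$ have measure at most $(8e\eta)^{\ell/2}$ under $\mathcal N(0,\rho^2I_\ell/\ell)$.*

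**Putting the pieces together.** By (1) and Lemma 3.3, $\Delta\ge166\sqrt\ell\ge\max\{24,40\sqrt{3\ell}\}$.

Write the reference samples as $(u_i,v_i)$, and let
$$S(B',Y)=\frac1m\sum_{i=1}^m\langle B'u_i,v_i\rangle .$$
Its mean is $\langle B',B\rangle_F$. Its variance is at most
$$\frac{\|B'\|_F^2+2\|B'^\top B\|_F^2}{m}\le\frac{(1+2\|B\|_{\rm op}^2)\|B'\|_F^2}{m}.$$
Take $\rho^2=\ell/n$, $\eta=10^{-3}$ and $\mathcal G=\mathcal S\cap\{\|B\|_{\rm op}\le3\}$. Since $h\le n$ and $h$ is large, Gaussian concentration gives $\pi(\mathcal G)\ge0.99$. By (1), $\beta_0\le0.01$.

Lemma 3.4 therefore gives a $(0.01,\kappa)$-check with $\kappa e^\ell\le(8e^3\eta)^{\ell/2}\le0.01$. Corollary 2.5 proves Theorem 3.2. ∎

## 4 Sample-based Verification with Known Covariance

Let $P_\theta=\mathcal N(\theta,I_d)$ and $\ell=d$, and consider the prior $\pi_s=\mathcal N(0,sI_d/n)$. Put $s_t=st/n$, $W=\theta\sqrt{n/s}$ and $G=\sqrt t(\bar X-\theta)$. By sufficiency of the sample mean,
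$$\imath_t(\theta,X)=\frac d2\log(1+s_t)+\frac12\left(\frac{\|\sqrt{s_t}\,W+G\|^2}{1+s_t}-\|G\|^2\right).\tag{2}$$
The statistic $S(\theta',Y)=\langle\theta',\bar Y\rangle$ satisfies the hypothesis of Lemma 3.4.

**Theorem 4.1.** *The lower bound of Theorem 1.1 holds for $\mathcal P_d^{\rm mean}$.*

*Proof.* Take $s=1$. Each of the two terms in parentheses in (2) is $\chi^2(d)$, so $\mathsf I_t$ has standard deviation at most $\sqrt{2d}$. By (1), $\mathbb E\mathsf I_N\le\frac d2\log3\le d$ and
$$\Delta=\frac d2\log\Big(1+\frac r{2n}\Big)\ge\frac{dr}{6n}\ge333\sqrt d .$$
Use Lemma 3.4 with $\rho^2=d/n$, $\eta=10^{-3}$ and $\mathcal G=\mathcal S$. Corollary 2.5 applies as in Section 3.2. ∎

**Theorem 4.2.** *Let $d\to\infty$ with $r\sqrt d/n\to\lambda\in(0,\infty)$ and $md/n\to\infty$. For $\mathcal P_d^{\rm mean}$, both $\varepsilon_m$ and $\varepsilon_\infty$ converge to $2\Phi(\lambda/\sqrt8)-1$.*

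*Proof.* By the central limit theorem for the log-likelihood ratio, $\mathrm{TV}(\mathcal N(0,I_d/n),\mathcal N(0,I_d/N))$ has this limit. By Fact 2.1, it remains to bound $\varepsilon_m$ from below.

Fix $s\ge1$. Let $\pi$ be $\pi_s$ conditioned on $|\|W\|^2-d|\le d^{1/4}$, an event of probability at least $cd^{-1/4}$. Let $q_t$ and $q_t^0$ be the mixture densities under $\pi$ and $\pi_s$. Then $q_t\le Cd^{1/4}q_t^0$. By Markov's inequality, $q_t^0(X)\le d\,q_t(X)$ with probability at least $1-1/d$. So $\mathsf I_t$ differs from (2) by $O(\log d)$ with probability tending to one.

Since $\|W\|^2=d+o(\sqrt d)$, for $t\in\{n,N\}$ we obtain
$$\frac{\mathsf I_t-\frac d2\log(1+s_t)}{\sqrt d}\ \Longrightarrow\ \mathcal N\Big(0,\frac{s(s+2)}{2(1+s)^2}\Big).$$
The two centering terms differ by $\big(\frac{\lambda s}{2(1+s)}+o(1)\big)\sqrt d$. Let $R$ be their midpoint and let $\gamma=d^{1/4}$.

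Apply Lemma 3.4 with $\rho^2=sd/n$ and a fixed $\eta$ such that $8e\eta(1+2s)\le1/2$. Then $\beta_0\to0$. For large $d$, the prior $\pi$ is supported in $\mathcal S$ and $R\le\frac d2\log(1+2s)$, so $\kappa e^R\le Cd^{1/4}2^{-d/2}$. Lemma 2.4 gives
$$\liminf\varepsilon_m\ge2\Phi\Big(\frac{\lambda}{\sqrt8}\sqrt{\frac s{s+2}}\Big)-1 .$$
Now let $s\to\infty$. ∎

## 5 Sample-based Verification for Discrete Distributions

**Theorem 5.1.** *The lower bound of Theorem 1.1 holds for $\mathcal P_k^{\rm disc}$.*

*Proof.* We do not try to optimize constants.

**Construction.** Let $b=2^{600}$, $\ell=\lfloor(k-1)/b\rfloor$ and $w=\min\{1,\ell/n\}$. Use the symbols $\{*\}\cup([\ell]\times[b])$, and let $\theta$ be uniform on $[b]^\ell$. With probability $w$, a sample from $P_\theta$ is $(i,\theta_i)$ for a uniform $i\in[\ell]$. Otherwise it is $*$.

**Information.** We have $\mathsf I_t=K_t\log b$, where $K_t$ is the number of distinct indices $i$ among $t$ samples. Since $w/\ell=1/\max\{n,\ell\}$ and $N\le2n$, we have $(1-w/\ell)^N\ge1/16$. Therefore
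$$\mathbb EK_N-\mathbb EK_n\ge\frac{rw}{16},\qquad \mathbb EK_N\le\min\Big\{2n,\frac{15\ell}{16}\Big\}.$$

If $n>\ell$, then $\mathrm{Var}\,K_t\le\ell/4$, because the indicators of seeing different indices are negatively correlated. If $n\le\ell$, resampling one point changes $K_t$ by at most one, and does so with probability at most $2t/\ell$. The Efron–Stein inequality then gives $\mathrm{Var}\,K_t\le t^2/\ell$. In both cases, $K_t$ has standard deviation at most $2wn/\sqrt\ell$ for $t\le 2n$.

By (1), $\Delta$ is at least $2000/32>40$ times the resulting bound on the standard deviation of $\mathsf I_t$. Also $rw\ge1$, so $\Delta\ge(\log b)/16\ge24$.

**The check.** Pass $\theta'$ if every reference sample lies in the support of $P_{\theta'}$. The true claim always passes. A uniform $\theta'$ agrees with $\theta$ in at least $a\ell$ coordinates with probability at most $2^\ell b^{-a\ell}$.

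Suppose $n\le\ell/400$, so that $w=1$. A claim that agrees with $\theta$ in at most $\ell/100$ coordinates passes with probability at most $0.01$. Hence
$$\kappa\exp(\mathbb E\mathsf I_N)\le2^\ell b^{-\ell/100}b^{2n}\le2^{-2\ell}.$$

Suppose $n>\ell/400$. Then $mw\ge m\ell/(400n)$, which is large by (1). A claim that agrees in at most $31\ell/32$ coordinates passes with probability at most $e^{-mw/32}\le0.01$. Hence
$$\kappa\exp(\mathbb E\mathsf I_N)\le2^\ell b^{-31\ell/32}b^{15\ell/16}\le2^{-2\ell}.$$
Corollary 2.5 applies in both cases. ∎

This completes the proof of Theorem 1.1.

## 6 Verifiers with a Uniform Level

A verifier has *level $\alpha$* if, for every $P\in\mathcal P$, it rejects $(Z,Y)\sim P^{\otimes(N+m)}$ with probability at most $\alpha$. We call amplification with parameters $(n,r,m)$:

- *testable* if, for some prior, one verifier of level $0.1$ rejects every amplifier with probability at least $0.9$;
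- *untestable* if, for every prior, there is an amplifier that every verifier of level $\alpha$ rejects with probability at most $\alpha+0.1$, for all $\alpha$.

**Theorem 6.1.** *For $\mathcal P^{\rm cov}_d$ with $d\ge2n+4$ and $m=r=1$, there are a prior and a verifier of level $0$ that rejects every amplifier with probability $1$.*

**Theorem 6.2.** *For $\mathcal P_d^{\rm mean}$, amplification is untestable for every $r$ if $n\ge10m\sqrt d$. It is testable if $\min\{m/n,\ r/n,\ mr/n^2\}\ge C/\sqrt d$.*

**Theorem 6.3.** *Let $C\le m\le c\sqrt k$. For $\mathcal P_k^{\rm disc}$, amplification is untestable for every $r$ if $n\ge100m^2\log(k/m^2)$. It is testable if $n\le cm^2\log(k/m^2)$ and $r\ge Cmk$.*

### 6.1 Proof of the Upper Bounds

The idea is to replace $P$ by a posterior average. Sandroni [San03] used this idea to show that an uninformed forecaster can pass tests. The averaging over $t$ below is the pinning argument of [Mon08, RT12]; see [EM22] for a Gaussian version.

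Fix a prior, and let $X^t$ denote the first $t$ samples. In the discrete case, let $Q_t=\mathbb E[P\mid X^t]$. In the Gaussian case, let $Q_t=\mathcal N(\mathbb E[\mu\mid X^t],I_d)$. The amplifier outputs $N$ independent samples from $Q_t$, for a $t$ to be chosen.

If $Y$ were also drawn from $Q_t$, a verifier of level $\alpha$ would reject with probability at most $\alpha$. By Pinsker's inequality, the actual rejection probability is at most $\alpha+\sqrt{\delta_t/2}$, where
$$\delta_t=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y\mid X^t)\,\|\,Q_t^{\otimes m}\big)=mf(t)-I(P;Y\mid X^t),\qquad f(t)=\mathbb E\,\mathrm{KL}(P\|Q_t).$$
The function $f$ is a Bayes risk, so it is nonincreasing.

In the discrete case, the chain rule gives $I(P;Y\mid X^t)=\sum_{j=0}^{m-1}f(t+j)$. In the Gaussian case, define $2f(u)$ for real $u>0$ as the minimum mean squared error for $\mu$ under noise $\mathcal N(0,I_d/u)$. The I-MMSE identity [GSV05] then gives $I(P;Y\mid X^t)=\int_t^{t+m}f(u)\,du$. In both cases,
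$$\delta_t\le m\big(f(t)-f(t+m)\big).$$
Sum over the integers $t\in[n/2,n]$, of which there are at least $n/2$. The sum telescopes, so some such $t$ satisfies
$$\sqrt{\delta_t/2}\le m\sqrt{f(\lceil n/2\rceil)/n}.$$

For Gaussians, comparison with the sample mean gives $f(t)\le d/(2t)$. The bound is then at most $m\sqrt d/n$.

For discrete distributions, compare with the add-one estimator $\hat p$. Since $\mathbb E[1/(1+\mathrm{Bin}(t,p))]\le1/((t+1)p)$,
$$f(t)\le\log\mathbb E\sum_i\frac{p_i^2}{\hat p_i}\le\log\frac{t+k}{t+1}.$$
The bound is then at most $m\sqrt{\log(1+2k/n)/n}$. Under the hypotheses of Theorems 6.2 and 6.3, both bounds are at most $0.1$. ∎

### 6.2 Proofs of the Lower Bounds

**Proof of Theorem 6.1.** Let $h=n+2$. The verifier discards all but the first $2h$ coordinates and writes each point as $x=(x',x'')\in\mathbb R^h\times\mathbb R^h$. Let $\omega(x,y)=\langle x',y'\rangle-\langle x'',y''\rangle$. The verifier rejects if either of the following holds:

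- (a) $\omega(Y,Y)=0$, and $\omega(Z_i,Y)\ne0$ for some $i$.
- (b) $Z_1,\dots,Z_{n+1}$ are linearly dependent, and $Y$ is outside their span.

*Level.* Let the data be real, and let $U$ be the range of their covariance. If $\omega$ vanishes on $U\times U$, then (a) fails. Otherwise $y\mapsto\omega(y,y)$ is a nonzero polynomial on $U$, so (a) fails almost surely. The $Z_i$ are almost surely linearly independent if $\dim U\ge n+1$, and they span $U$ otherwise. So (b) also fails almost surely.

*Power.* Let $O$ be a Haar-random $h\times h$ orthogonal matrix. Let $P$ be the law of $(g,Og)$ with $g\sim\mathcal N(0,I_h)$, padded with zeros. Then $\omega(Y,Y)=0$ and $\omega(Z_i,Y)=\langle Z_i'-O^\top Z_i'',Y'\rangle$. So (a) holds almost surely unless $Z_i''=OZ_i'$ for every $i$.

Let $V$ be the span of $X_1',\dots,X_n'$. Given $X$, the matrix $O$ is known on $V$. It maps the plane $V^\perp$ onto $(OV)^\perp$ by a uniformly random isometry. If $Z_i'\notin V$, then $OZ_i'$ is uniform on a circle, and it equals $Z_i''$ with probability zero.

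Thus, when (a) fails, every $Z_i$ lies almost surely in the $n$-dimensional span of the amplifier's samples. The point $Y$ lies outside this span almost surely, so (b) holds. ∎

**Proof of the lower bound in Theorem 6.2.** Let $z_\alpha$ be the $\alpha$-quantile of $\chi^2(d)$. The verifier rejects if $\|\bar Z-\bar Y\|^2>(1/N+1/m)z_{0.9}$. This test has level $0.1$.

Take $\mu\sim\mathcal N(0,2I_d)$ and put $n'=n+1/2$. Given $X$, the vector $\bar Y$ is independent of $Z$ and is Gaussian with covariance $(1/n'+1/m)I_d$. By Anderson's inequality, every amplifier is accepted with probability at most $\Pr(\chi^2(d)\le z_{0.9}/\Lambda)$, where
$$\Lambda=\frac{1/n'+1/m}{1/N+1/m}\ge1+\frac{mr}{3n(n+r+m)}\ge1+\frac{C}{9\sqrt d}.$$
Since $z_{0.9}/z_{0.1}=1+O(d^{-1/2})$, this probability is at most $0.1$ when $C$ is large. ∎

**Proof of the lower bound in Theorem 6.3.** Let $s=\lfloor m^2/C_1\rfloor$ for a large constant $C_1$, and let $L=\lfloor\frac12\log_2(k/s)\rfloor$. With suitable $c$ and $C$, the hypotheses give $s\ge1$, $L\ge24$ and $n\le sL/100$.

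Identify part of $[k]$ with $[s]\times\mathbb F_2^L\times\mathbb F_2^L$, and call the first coordinate the *bucket*. The verifier first maps all other symbols to one fixed point of this set. Two points $(j,u,v)$ and $(j,u',v')$ in the same bucket *conflict* if $u\cdot v'+u'\cdot v=1$.

*The verifier.* Let $Q$ be the empirical distribution of $Z$, and let $\mathcal H=\{x:Q(x)\ge2^{-L-4}/s\}$. Then $|\mathcal H|\le s2^{L+4}$.

- If $Q(\mathcal H)\ge1/2$, reject when none of $Y_1,\dots,Y_4$ lies in $\mathcal H$.
- If $Q(\mathcal H)<1/2$, reject when no two reference samples conflict.

*Level.* For real data, $\mathbb E\,\mathrm{TV}(P^{\otimes m},Q^{\otimes m})\le\sqrt{mk/N}\le0.01$. So it suffices to show that $Y\sim Q^{\otimes m}$ is rejected with probability at most $1/16$. This is immediate in the first case.

In the second case, call a point *usable* if it lies outside $\mathcal H$ and its bucket has $Q$-mass at least $1/(4s)$ outside $\mathcal H$. Usable points have total mass at least $1/4$. Split $Y$ into ten groups of size $\lfloor m/10\rfloor$. For large $C_1$, the birthday bound shows that each group contains two usable samples in one bucket with probability at least $2/3$.

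Condition on which samples are usable and on their buckets, and take the first such pair. Its members are independent draws from a distribution $\nu$ on $\mathbb F_2^{2L}$ with $\|\nu\|_\infty\le2^{-L-2}$. The matrix with entries $(-1)^{u\cdot v'+u'\cdot v}$ is a Hadamard matrix of operator norm $2^L$. As in Lindsey's lemma [CG88],
$$\big|\mathbb E(-1)^{u\cdot v'+u'\cdot v}\big|\le2^L\|\nu\|_2^2\le\tfrac14 .$$
So the pair conflicts with probability at least $3/8$, and each group contains a conflict with probability at least $1/4$. The rejection probability is at most $(3/4)^{10}<1/16$.

*Power.* Let $M_1,\dots,M_s$ be independent uniform symmetric $L\times L$ matrices over $\mathbb F_2$. Let $P$ be the law of $(j,u,M_ju)$ for uniform $(j,u)$. Samples from $P$ never conflict, so the verifier always rejects in the second case.

For the first case, suppose that $X$ contains $t_j$ samples in bucket $j$, and let $V_j$ be the span of their $u$-coordinates. Given $X$, for $u\notin V_j$ the vector $M_ju$ is uniform on an affine space of dimension $L-\dim V_j$. To see this, write the symmetric form $M_j$ in a basis containing $u$ and a basis of $V_j$.

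So if $t_j\le L/2$ and $u\notin V_j$, then $\Pr(Y_1=(j,u,v)\mid X)\le2^{-3L/2}/s$. Also, $\mathcal H$ is independent of $Y$ given $X$. Separating the events $t_j>L/2$ and $u\in V_j$, we obtain
$$\Pr(Y_1\in\mathcal H)\le\frac{2n}{sL}+2^{-L/2}+s2^{L+4}\cdot\frac{2^{-3L/2}}s\le\frac1{50}+\frac{17}{4096}<\frac1{40}.$$
A union bound over $Y_1,\dots,Y_4$ shows that every amplifier is accepted with probability less than $0.1$. ∎

## References

- [AGHSV24] B. Axelrod, S. Garg, Y. Han, V. Sharan, G. Valiant. On the statistical complexity of sample amplification. *Annals of Statistics*, 2024.
- [AGSV20] B. Axelrod, S. Garg, V. Sharan, G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. *ICML*, 2020. arXiv:1904.12053.
- [CG88] B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Computing*, 1988.
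- [DSSUV15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.
- [Eld16] S. Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492.
- [EM22] A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Information Theory*, 2022.
- [GSV05] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Information Theory*, 2005.
- [HSU25] M. Haghifam, A. Smith, J. Ullman. The sample complexity of membership inference and privacy auditing. arXiv, August 2025.
- [Mon08] A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications*, 2008.
- [NST23] K. Nissim, U. Stemmer, E. Tsfadia. Adaptive data analysis in a balanced adversarial model. arXiv:2305.15452.
- [PPV10] Y. Polyanskiy, H. V. Poor, S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Trans. Information Theory*, 2010.
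- [RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- [San03] A. Sandroni. The reproducible properties of correct forecasts. *International J. Game Theory*, 2003.
- [Sha57] C. E. Shannon. Certain results in coding theory for noisy channels. *Information and Control*, 1957.
- [VH94] S. Verdú, T. S. Han. A general formula for channel capacity. *IEEE Trans. Information Theory*, 1994.

## Appendix A: Proofs from Section 2

**Proof of Lemma 2.4.** Let $M=\lceil e^R\rceil$, so that $M-1\le e^R\le M$. Draw a codebook $\theta_1,\dots,\theta_M$ independently from $\pi$, and make it public. The prior in the game is $P=P_{\theta_J}$, with $J$ uniform on $[M]$.

The verifier finds the first index $\hat J$ with $\imath_N(\theta_{\hat J},Z)>R+\gamma$. It accepts if such an index exists and $\theta_{\hat J}$ passes the check.

*REAL.* Average over the codebook. For $j\ne J$, the codeword $\theta_j$ is independent of $Z$, and $\mathbb E[e^{\imath_N(\theta_j,Z)}\mid Z]=1$. By Markov's inequality and a union bound, some wrong index exceeds the threshold with probability at most $e^{-\gamma}$. The true claim fails the check with probability at most $2\beta$. So the average acceptance probability is at least
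$$\Pr(\mathsf I_N>R+\gamma)-e^{-\gamma}-2\beta .$$

*FAKE.* Fix a codebook and any amplifier, which may depend on it. Now $\hat J$ is a randomized function of $X$, so
$$\Pr\big(\hat J=J,\ \imath_n(\theta_J,X)\le R-\gamma\big)\le\frac1M\sum_j\int e^{R-\gamma}q_n(x)\Pr(\hat J=j\mid x)\,dx\le e^{-\gamma}.$$
Call $J$ *bad* if $\theta_J\notin\mathcal G$, or if some $\theta_j$ with $j\ne J$ passes with probability greater than $\beta$ under $P_{\theta_J}$. Given $J$, the reference samples are independent of $\hat J$. So the acceptance probability is at most
$$\Pr\big(\imath_n(\theta_J,X)>R-\gamma\big)+e^{-\gamma}+\beta+\Pr(J\text{ is bad}).$$
This bound does not depend on the amplifier. Its average over the codebook is at most $\Pr(\mathsf I_n>R-\gamma)+e^{-\gamma}+2\beta+\kappa e^R$.

Subtracting the two averages shows that some fixed codebook achieves the claimed advantage against all amplifiers simultaneously. ∎

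**Proof of Lemma 2.6.** Each family contains a curve $(P_t)_{t\in[0,1/4]}$ with $H^2(P_t,P_{t'})\asymp(t-t')^2$. It is obtained by varying one variance, one coordinate of the mean, or the bias of a coin near $1/2$.

Let $t=Ja/\sqrt n$, with $J$ uniform on $[100]$. Choose the constant $a$ so small that $\mathrm{TV}(P_t^{\otimes n},P_0^{\otimes n})\le0.01$ for all these values of $t$. Then no randomized function of $X$ equals $J$ with probability greater than $0.02$.

The hypothesis gives $r,m\ge n/(cD_0)$. For small $c$, maximum likelihood therefore recovers $J$ with probability at least $0.99$ from either $Y$ or a real $Z$. The verifier accepts if the two estimates agree. It accepts with probability at least $0.98$ under REAL, and at most $0.03$ under FAKE. ∎

## Appendix B: Proofs from Section 3

**Proof of Lemma 3.3.** Let $n\le t\le2n$. Let $F_t\in\mathbb R^{t\times h}$ have the vectors $u_i$ as rows, and put $L_t=\log\det(I_h+F_t^\top F_t/n)$.

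Fix a row $b$ of $B$. Given $F_t$, the corresponding $t$ responses have law $\mathcal N(F_tb,I_t)$, and their mixture law is $\mathcal N(0,I_t+F_tF_t^\top/n)$. The two laws agree on the orthogonal complement of the $h$-dimensional column space of $F_t$. Summing the log-likelihood ratios over the $h$ rows gives
$$\mathsf I_t=\frac h2L_t+\frac12(\zeta-\zeta'),$$
where each of $\zeta,\zeta'$ is $\chi^2(\ell)$ given $F_t$. The second term has conditional mean zero and conditional variance at most $2\ell$.

*Variance.* The gradient of $L_t$ with respect to $F_t$ has singular values $2\sigma_i/(n+\sigma_i^2)\le n^{-1/2}$, where the $\sigma_i$ are the singular values of $F_t$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,L_t\le h/n\le1$. Thus $\mathrm{Var}\,\mathsf I_t\le\ell/4+2\ell\le3\ell$.

*Mean.* We have $\mathbb EL_t\le\mathbb E\,\mathrm{tr}(F_t^\top F_t)/n\le2h$, so $\mathbb E\mathsf I_t\le\ell$.

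*Increment.* Let $u$ be the next row. By the matrix determinant lemma and Cauchy–Schwarz,
$$L_{t+1}-L_t=\log\big(1+u^\top(nI_h+F_t^\top F_t)^{-1}u\big)\ge\log\Big(1+\frac{\|u\|^2}{n+\|F_tu\|^2/\|u\|^2}\Big).$$
Given $u$, the ratio $\|F_tu\|^2/\|u\|^2$ has mean $t$. The function $x\mapsto\log(1+a/x)$ is convex, and $\log(1+x)\ge x-x^2/2$ for $x\ge0$. Hence
$$\mathbb E[L_{t+1}-L_t]\ge\frac h{n+t}\Big(1-\frac{h+2}{2(n+t)}\Big)\ge\frac h{6n},$$
using $h+2\le2n$. Sum over $t=n,\dots,N-1$ and multiply by $h/2$. ∎

**Proof of Lemma 3.4.** For $\theta'\in\mathcal S$, the variance of $S(\theta',Y)$ is at most $38\rho^2/m$. By Chebyshev's inequality, $S$ deviates from its mean by at least $\eta\rho^2$ with probability at most $\beta_0$. Since $\|\theta\|^2\ge(1-\eta)\rho^2$, the true claim passes with probability at least $1-\beta_0$.

A claim that passes with probability greater than $\beta_0$ must lie in $\mathcal S$ and satisfy $\langle\theta',\theta\rangle>(1-3\eta)\rho^2$. It follows that $\|\theta'-\theta\|^2\le8\eta\rho^2$. By Anderson's inequality and the Chernoff bound, this ball has Gaussian measure at most
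$$\Pr\big(\chi^2(\ell)\le8\eta\ell\big)\le(8e\eta)^{\ell/2}.\qquad∎$$
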